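# A direct proof of lossless convexification for linear systems constrained to a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the lossless convexification theorem of Harris and Açıkmeşe (2014). The theorem concerns linear systems with piecewise continuous controls whose state is confined to a strongly controllable subspace. If the relaxed control constraint has slack, a cheaper trajectory is constructed directly, without a maximum principle or an adjoint system. The time-invariant, free final time case is proved as published and needs no constraint qualification. The time-varying case, which assumes an invariant subspace and a transversality condition, is proved under two terminal hypotheses that the original proof relies on but the published statement leaves unsaid. Examples show that this case is false without either one.

*Keywords:* Optimal control theory; Lossless convexification; State constraints; Strong controllability

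## 1. Introduction

This paper concerns optimal control problems with a non-convex lower bound on the control magnitude, linear control inequalities, and a state confined to a subspace. Harris and Açıkmeşe (2014), hereafter HA, gave conditions under which every solution of a convex relaxation solves the original problem. The main contribution here is an elementary proof of their theorem.

Lossless convexification was developed for planetary landing (Açıkmeşe & Ploen, 2007) and extended to general linear systems by Açıkmeşe and Blackmore (2011). To allow active state constraints, HA use two auxiliary problems, a maximum principle for mixed constraints (Milyutin & Osmolovskii, 1998), and the duality between strong controllability and strong observability. They also use a restriction theorem whose proof they omit.

Later work keeps strong observability as the key tool (Kunhippurayil & Harris, 2022; Woodford & Harris, 2022) or recovers it from a more abstract condition (Yang, Wen, Yang, Zhao, & Huang, 2025). The tutorial of Malyuta et al. (2021) bases the subject on the maximum principle, and Upadhyay, Ganguly, and Chatterjee (2026) quote the theorem from HA. Luo, Echigo, and Açıkmeşe (2024) work instead with Lagrange multipliers, but in discrete time and without state constraints. We know of no earlier proof of the theorem that avoids dual variables.

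The proof below rests on one fact: on an interval with slack, the state can be displaced slightly at no cost. In the time-invariant case, the displacement lets the trajectory skip part of itself. In the time-varying case, it moves the endpoint in a direction of descent. Only calculus and finite-dimensional linear algebra are used.

Two of the ingredients are classical. Using slack and a time shift to arrive earlier is the argument of Fattorini (1964) and Mizel and Seidman (1997) for the bang-bang property; see Wang and Zhang (2016, Section 1.5). Lemma 4 is a trajectory form of a known identity: the states reachable with zero output are those that are both weakly unobservable and strongly controllable (Morse, 1973; Trentelman, Stoorvogel, & Hautus, 2001, Chapter 8). It is proved here by repeated integration. The link between the two is that, while the set of active inequalities is constant, the difference between a trajectory and its own time shift has zero output. A different costate-free perturbation method, for single-input minimum time problems, is due to Wang et al. (2024).

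The paper is arranged as follows. Section 2 states the theorem and compares its hypotheses with the published ones. Section 3 proves two facts about linear systems, and Section 4 proves the theorem. Sections 5 and 6 show that the time-varying case, read without its two implicit hypotheses, is false.

The notation is as follows: $|\cdot|$ is the Euclidean norm; $f'$ is the linear part of an affine map $f$; $C_I$ consists of the rows of $C$ indexed by a possibly empty set $I$; a piecewise continuous function has finitely many jumps and has one-sided limits; and control values at the final time are left limits.

## 2. Problem formulation

The original problem is

**P0**
$$
\begin{aligned}
\min\quad & J=m(t_f,x(t_f))+\int_{t_0}^{t_f}\ell(\kappa(u(t)))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bu+Ew,\quad x(t_0)=x_0,\quad b(t_f,x(t_f))=0,\\
& 0<\rho_1\le\kappa(u)\le\rho_2,\quad Cu\le d,\quad x\in\mathcal X,
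\end{aligned}
$$

and its relaxation is

**P1**
$$
\begin{aligned}
\min\quad & J=m(t_f,x(t_f))+\int_{t_0}^{t_f}\ell(\Gamma(t))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bu+Ew,\quad x(t_0)=x_0,\quad b(t_f,x(t_f))=0,\\
& 0<\rho_1\le\Gamma\le\rho_2,\quad \kappa(u)\le\Gamma,\quad Cu\le d,\quad x\in\mathcal X.
\end{aligned}
$$

The matrices are constant, $w$ is a given input, and $\mathcal X\subset\mathbb R^{d_x}$ is a linear subspace. The constraints in the last line are called path constraints. Those on the controls hold almost everywhere, and hence at every point of continuity.

The standing assumptions are those of HA. The controls $u$ and $\Gamma$ are piecewise continuous. The maps $m$ and $b$ are affine. The real-valued functions $\kappa$ and $\ell$ are convex, hence continuous, and positive away from the origin. The final time is restricted only through $b$. The problem is *time-invariant* if $w$, $m$, and $b$ do not depend on time, and *time-varying* otherwise.

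Matrices $F$ and $G$ are *friends* if $(A+BF)\mathcal X\subset\mathcal X$ and $\operatorname{im}BG\subset\mathcal X$. The *strongly controllable subspace* of a system $(P,Q,R,S)$ is the smallest subspace $\mathcal V$ for which some matrix $K$ satisfies
$$
(P+KR)\mathcal V\subset\mathcal V,\qquad \operatorname{im}(Q+KS)\subset\mathcal V. \tag{1}
$$
This is the standard characterization (Trentelman et al., 2001) that HA also use.

**Criterion 1.** *One of the following holds.*

(i) *P0 is time-invariant, and $\mathcal X$ is the strongly controllable subspace of $(A+BF,BG,CF,CG)$ for some friends $F$ and $G$.*

(ii) *P0 is time-varying, $A\mathcal X\subset\mathcal X$, and $\mathcal X$ is the strongly controllable subspace of $(A,BG,0,CG)$ for some friend $G$. In addition, the solution of P1 under consideration satisfies both of the following.*

- (a) *On $\mathbb R\times\mathcal X$, the linear form $L(\theta,\xi)=m'(\theta,\xi)+\ell(\Gamma(t_f))\,\theta$ is not a linear combination of the components of $b'$.*
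- (b) *Either $b$ fixes the final time, or the solution can be continued slightly past $t_f$, obeying the dynamics and path constraints, with $\Gamma$ continuous at $t_f$.*

**Theorem 2.** *If $(x,u,\Gamma)$ is optimal for P1 and Criterion 1 holds, then $(x,u)$ is optimal for P0.*

Part (i) is exactly the published criterion. Part (ii) makes two points explicit, and neither asks for more than the proof in HA uses.

First, the coefficient vector of $L$ is $(\partial_xm;\ \partial_tm+\ell)$, so (a) is the independence condition of HA. They state it without reference to $\mathcal X$, but apply it after reducing the state space to $\mathcal X$ (their problem P3). Condition (a) is the form they apply. The two readings agree whenever $b=0$ forces $x\in\mathcal X$, as in both of their examples.

Second, (b) follows from the constraint qualifications in Section 4 of HA, applied at $t_f$. Those qualifications require continuously differentiable data and independent gradients of the active control constraints. The controls there are $(u,v,\Gamma)$, subject to $u=Gv+Hw$ with $(E+BH)w\in\mathcal X$. By the implicit function theorem, this equation and the inequalities active at $t_f$, taken as equalities, have a continuous solution near $t_f$ through the terminal control values. The inactive inequalities persist by continuity. Since $Bu+Ew\in\mathcal X$ and $A\mathcal X\subset\mathcal X$, the state stays in $\mathcal X$. This gives (b).

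## 3. Two facts from linear system theory

The purpose of this section is to turn strong controllability into a supply of small control corrections. Define
$$
\mathcal T_0=\{0\},\qquad \mathcal T_{k+1}=\mathcal X\cap(A\mathcal T_k+B\ker C). \tag{2}
$$
This is a version of the usual recursion for the strongly controllable subspace. The first lemma is standard, and its proof is included for completeness.

**Lemma 3.** *Under Criterion 1, $\mathcal T_k=\mathcal X$ for some $k$.*

**Proof.** In case (ii), take the friend $F=0$. The subspaces (2) increase, so they stabilize at some $\mathcal T\subset\mathcal X$. For $\eta\in\mathcal T$ and any $v$, write $\nu=F\eta+Gv$. Because $F$ and $G$ are friends, $A\eta+B\nu\in\mathcal X$. By (2), this vector lies in $\mathcal T$ whenever $C\nu=0$. Modulo $\mathcal T$, it is therefore a linear function of $C\nu$. That is, some $K$ satisfies $A\eta+B\nu+KC\nu\in\mathcal T$ for all such $\eta$ and $v$. This is (1) for $\mathcal T$ and the system $(A+BF,BG,CF,CG)$. Minimality gives $\mathcal X\subset\mathcal T$. □

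Now fix $h>0$ and a set $I$ of rows. A *variation* is a pair $(z,\mu)$ on $[0,h]$, with $\mu$ piecewise continuous, such that
$$
\dot z=Az+B\mu,\qquad z\in\mathcal X,\qquad C_I\mu=0. \tag{3}
$$
Variations form a vector space. The second lemma says that any state a variation ends at can also be reached from rest.

**Lemma 4.** *Under Criterion 1, there is a constant $c$ with the following property. If $\Delta$ is the final state of a variation, then some variation $(z,\mu)$ has $z(0)=0$, $z(h)=\Delta$, and $\sup|\mu|\le c|\Delta|$.*

**Proof.** Let $\mathcal R$ be the subspace of final states of variations that start at $0$. We show by induction on $k$ that every variation with $z(0)\in\mathcal T_k$ satisfies $z(t)\in\mathcal R$ for all $t$.

If $k=0$, then $z(t)$ is reached at time $h$ by resting at the origin for time $h-t$ and then following $(z,\mu)$.

If $k>0$, write $z(0)=A\eta+B\nu$ with $\eta\in\mathcal T_{k-1}$ and $C\nu=0$, and put
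$$
Z(t)=\eta+\int_0^t z(\tau)\,d\tau,\qquad M(t)=\nu+\int_0^t\mu(\tau)\,d\tau .
$$
Integrating (3) gives $\dot Z=z=AZ+BM$, $Z\in\mathcal X$, and $C_IM=0$. So $(Z,M)$ is a variation starting in $\mathcal T_{k-1}$. By induction $Z$ stays in the subspace $\mathcal R$, and hence so does its derivative $z$.

By Lemma 3, this covers every variation, so $\Delta\in\mathcal R$. Choose a variation from rest for each vector in a basis of $\mathcal R$. Their linear combinations give the bound. □

## 4. Proof of lossless convexification

This section proves Theorem 2. The main step is to show that the relaxed constraint is tight.

**Lemma 5.** *If $(x,u,\Gamma)$ is optimal for P1 and Criterion 1 holds, then $\kappa(u)=\Gamma$ almost everywhere.*

**Proof.** Suppose not. Then the times in $(t_0,t_f)$ at which $u$ and $\Gamma$ are continuous and $\kappa(u)<\Gamma$ form a nonempty open set $O$. Choose $a\in O$ at which the fewest rows of $Cu\le d$ are active, and let $I$ be the set of those rows. Near $a$ the other rows stay inactive, so by minimality the rows in $I$ stay active. Hence the active set equals $I$ throughout some interval $[a,a+2h]\subset O$. Put $s=a+h$.

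By compactness, $\kappa(u)\le\Gamma$ and the rows outside $I$ hold with a uniform margin on $[a,s]$. Any variation with sufficiently small $\sup|\mu|$, translated to $[a,s]$, can thus be added to $(x,u)$ without violating the path constraints. Lemma 4 then gives the following.

> (∗) If $\Delta$ is the final state of a variation and is small enough, then $u$ can be changed on $[a,s]$ so that the state at time $s$ becomes $x(s)+\Delta$. The path constraints hold up to time $s$, and $\Gamma$ is unchanged.

(i) In the time-invariant case, let $0<\varepsilon\le h$ and set
$$
z(t)=x(a+t+\varepsilon)-x(a+t),\qquad \mu(t)=u(a+t+\varepsilon)-u(a+t).
$$
This is a variation, because $w$ and $C_Iu$ are constant on $[a,a+2h]$. Its final state $x(s+\varepsilon)-x(s)$ tends to $0$ with $\varepsilon$. For small $\varepsilon$, (∗) therefore lets us arrive at $x(s+\varepsilon)$ already at time $s$. From there, follow $(x,u,\Gamma)(t+\varepsilon)$ until time $t_f-\varepsilon$. The new trajectory is feasible and has the same final state. Its cost is lower by $\int_s^{s+\varepsilon}\ell(\Gamma)\,dt>0$, contradicting optimality.

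(ii) In the time-varying case, (a) provides $(\theta,\xi)\in\mathbb R\times\mathcal X$ with
$$
b'(\theta,\xi)=0,\qquad L(\theta,\xi)<0 .
$$
Put $t_\varepsilon=t_f+\varepsilon\theta$, which exceeds $s$ for small $\varepsilon>0$. If $\theta>0$, then $b$ does not fix the final time, and we continue the solution to $t_\varepsilon$ by (b). Set
$$
\Delta=e^{A(s-t_\varepsilon)}\big(x(t_f)+\varepsilon\xi-x(t_\varepsilon)\big).
$$
Since $A\mathcal X\subset\mathcal X$, the vector $\Delta$ lies in $\mathcal X$ and is the final state of the variation $(e^{A(t-h)}\Delta,\,0)$. It tends to $0$ with $\varepsilon$.

Apply (∗), and use the old controls on $[s,t_\varepsilon]$. The new state there is $x(t)+e^{A(t-s)}\Delta$. It stays in $\mathcal X$ and ends at $x(t_f)+\varepsilon\xi$, so the terminal constraint holds. The cost changes by
$$
\varepsilon\,m'(\theta,\xi)+\int_{t_f}^{t_\varepsilon}\ell(\Gamma)\,dt=\varepsilon L(\theta,\xi)+o(\varepsilon).
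$$
This is negative for small $\varepsilon$, again contradicting optimality. □

**Proof of Theorem 2.** By Lemma 5, $(x,u)$ is feasible for P0, and its cost is the optimal value of P1. Every feasible pair of P0 becomes feasible for P1, at the same cost, on setting $\Gamma=\kappa(u)$. So no feasible pair of P0 costs less than $(x,u)$. □

The proof uses the continuity of $\kappa$ and $\ell$, but neither their convexity nor their differentiability. Part (i) also allows the active rows to be dependent, or to become pure state constraints on $\mathcal X$.

## 5. Example 1: independence must hold along the subspace

This example shows that (a) cannot be replaced by independence in the full state space. Take $x,u\in\mathbb R^2$ and
$$
t_0=0,\quad x_0=0,\quad \mathcal X=\{x_2=0\},\quad \kappa(u)=|u|^2,\quad \ell\equiv1,\quad \rho_1=2,\quad \rho_2=4. \tag{4}
$$
Let $\dot x=u$, $m=x_2$, and $b=(t_f-1,\ x_1)$, with no linear control constraints. Here $A=0$, and $\mathcal X$ is the strongly controllable subspace for the friend $G=(1,0)^T$. Condition (b) holds because the final time is fixed. In the full space, the vector $(\partial_xm;\ \partial_tm+\ell)=(0,1;1)$ is independent of the gradients $(0,0;1)$ and $(1,0;0)$ of $b$.

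Every feasible trajectory of P1 costs $1$. Hence $u\equiv0$, $\Gamma\equiv3$ is optimal for P1, but it is infeasible for P0. Condition (a) excludes this example, since $L(\theta,\xi)=\theta$ on $\mathbb R\times\mathcal X$.

## 6. Example 2: a terminal qualification is needed

This example shows that (b) cannot be dropped. Keep (4), and take
$$
\dot x_1=u_1,\qquad \dot x_2=u_2-t,\qquad u_2\le1,\qquad m=-2t_f,\qquad b=x_1 .
$$
Again $A=0$. With $G=(1,0)^T$ we have $CG=0$, so $\mathcal X$ is the strongly controllable subspace. The form $L(\theta,\xi)=-\theta$ is not a multiple of $b'(\theta,\xi)=\xi_1$, so independence holds both along $\mathcal X$ and in the full space.

The state constraint forces $u_2=t$, so $t_f\le1$ and $J=-t_f\ge-1$. Hence $u=(0,t)$, $\Gamma\equiv3$, $t_f=1$ is optimal for P1. It is infeasible for P0 because $\kappa(u)\le1<\rho_1$. This solution cannot be continued past $t_f$, and the constraint qualification of HA fails there.

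## 7. Summary and conclusions

The theorem of Harris and Açıkmeşe has been proved by constructing a cheaper trajectory from any interval with slack. Strong controllability enters only through a short induction in which variations are integrated. The time-invariant case holds as published, with no constraint qualification. The time-varying case holds when transversality is taken along the constraint subspace and, if the final time is free, the solution can be continued past it. Both hypotheses are implicit in the original proof, and neither can be omitted.
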